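\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\future}{\mathcal{F}}
\newcommand{\glob}{\mathcal{G}}
\newcommand{\act}[1]{\mathsf{#1}}
\newcommand{\loc}[1]{\mathit{#1}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\steps}{\mathrm{steps}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\before}{\mathrm{before}}
\newcommand{\after}{\mathrm{after}}
\newcommand{\blip}{\mathrm{blip}}
\newcommand{\PID}{\mathit{PID}}
\newcommand{\phiall}{\phi_{\mathrm{all}}}
\newcommand{\phirec}{\phi_{\mathrm{rec}}}

\title{Uncomputable Cutoffs for Timed Systems with Conjunctive Guards: \\ Two Clocks and One Lock Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Spalazzi and Spegni showed that dense time does not increase the cutoffs of
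networks with conjunctive guards, for linear-time properties of an individual
process. We prove that, for the property that \emph{all} processes can reach a
given location, dense time makes the cutoff uncomputable. Given a Turing
machine, we build a Timed Automaton such that $n$ copies of it can all terminate
if and only if the machine runs for at least $n$ steps. The automaton has two
clocks, which it compares with $0$ and $1$ by equalities and strict
inequalities. It has no invariants, and its copies interact only through one
lock. It is therefore undecidable whether some bound, independent of the size
of the network, limits the number of processes in a location. With a few more
conjunctive guards, parameterized model checking is undecidable for the fixed
formula $\bigwedge_i A\glob E\future\,\loc{goal}(i)$. The proof also shows that
it is undecidable whether an automatic graph has bounded cliques, which refutes
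a conjecture of Barcel\'o, Figueira and Morvan. Finally, the lock can be
replaced by one variable storing process identifiers, as in Fischer's protocol.
With such a variable and with invariants, even mutual exclusion is undecidable,
for one clock per process.
\end{abstract}

\section{Introduction}

A real-time protocol is usually meant to work for any number of participants,
while a model checker handles one number at a time. Cutoffs bridge this gap.
A cutoff is a number $c$ such that checking the networks with at most $c$
processes settles the question for all networks. When $c$ can be computed from
the process template, an ordinary model checker becomes a parameterized one.

Conjunctive guards are an especially favourable setting for this method. They
allow a process to move when all the other processes are in some set of
locations, which must contain the initial one. Processes can thus obstruct each
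other, but can never help each other. Emerson and Kahlon \cite{EK00} found small
cutoffs for untimed systems of this kind. Spalazzi and Spegni \cite{SS14}
carried them over to Timed Automata and observed that the values do not change.
They also introduced a logic, Indexed-Timed CTL$^\star$, and proposed
conjunctive guards as a way to model variables that store process identifiers
(PIDs).

In the formulae covered by their Cutoff Theorem, the process quantifier comes
before the path quantifier. For instance,
$\bigwedge_i E\future\,\loc{end}(i)$ says that each process has a schedule in
which it terminates. In that schedule, all the other processes may stay idle.
To ask whether the processes can terminate \emph{together}, one must exchange
the quantifiers and write $E\future\bigwedge_i \loc{end}(i)$. This formula of
the same logic is the basic schedulability question for identical jobs that
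compete for resources. Its truth value changes at most once as the network
grows, so it always has a cutoff. Without clocks, the cutoff is computable.

Our main result is that in dense time it is not. For every Turing machine $M$
we construct a template $U_M$ whose network $U_M^n$ of $n$ copies satisfies
\[
U_M^n \models E\future \textstyle\bigwedge_i \loc{end}(i)
\quad\textit{iff}\quad
M \textit{ runs for at least $n$ steps.}
\]
The template has two clocks and no invariants, and it uses equalities and strict
inequalities with the constants $0$ and $1$. There is no controller. The only
conjunctive guard is the one that implements a single lock.

The obstacle to such a result is that deleting any process from a computation
leaves a computation. The usual simulations of machines by networks rely on
some process being present to hold a tape cell or to answer a request, and here
presence cannot be required. We overcome this by building computations in which
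\emph{every subset} of the processes, at some moment, forms a chain and
simulates $M$. After any deletion, the chain of the remaining processes is still
there.

The work has three further outcomes. First, for two-clock templates with
conjunctive guards, parameterized model checking is undecidable for a fixed
formula with one outermost process quantifier and two nested path quantifiers.
Second, the combinatorial part of the proof shows that boundedness of cliques is
undecidable for automatic graphs, against a conjecture in \cite{BFM23}. Third,
we obtain two limits on cutoff methods for protocols with one PID variable: the
main result holds with the variable in place of the lock, and mutual exclusion
is undecidable for one-clock templates with invariants.

\section{Related Work}
\label{sec:rw}

\textbf{Cutoffs for Parameterized Systems.}
The cutoffs of \cite{EK00} were sharpened, and extended to fairness under
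additional restrictions, in \cite{AJK16,JS18}. For pairwise rendezvous, cutoffs
may fail to exist \cite{AKRSV14}. Horn and Sangnier \cite{HS20} asked whether
all processes can reach a final state in every sufficiently large network, and
proved this decidable for untimed rendezvous networks. We show that the same
question is undecidable for two-clock automata that share a lock.

The closest positive results concern the \emph{sequential flow problem}, which
asks how many tokens can be moved through a graph whose capacities are chosen
anew at each step. Colcombet, Fijalkow and Ohlmann \cite{CFO20} proved that
unboundedness is decidable. Gimbert, Mascle and Totzke \cite{GMT25} computed
the optimal value in polynomial space. These results answer our question for
untimed and discrete-time networks (see Proposition~\ref{prop:closed}).

\smallskip\noindent
\textbf{Parameterized Networks of Timed Automata.}
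For timed networks with rendezvous and a controller, and without invariants,
safety is decidable with one clock per process \cite{AJ03} and undecidable with
two \cite{ADM04}. From the latter proof, by Abdulla, Deneux and Mahata, we take
the idea of linking two processes through equal clock values. Their links are
created and followed by rendezvous, which guarantees that the partner exists.
A lock gives no such guarantee. Indeed, the safety problem that they prove
undecidable has cutoff $1$ in our model.

Without a controller, there are decidability results for discrete-time
rendezvous networks \cite{ARSZ23} and for dense-time networks with disjunctive
guards \cite{SS20,AJKS25}. The latter become undecidable when timing parameters
are added \cite{AJL26}. For conjunctive guards in dense time, the results we
know of are the cutoffs of \cite{SS14,SS20}.

\smallskip\noindent
\textbf{Automatic Graphs.}
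It is decidable whether an automatic graph has an infinite clique
\cite{Rub08,KL10}. Barcel\'o, Figueira and Morvan conjectured that it is also
decidable whether its finite cliques have bounded size
\cite[Conjecture~7.3]{BFM23}. The conjecture is restated for tournaments in
\cite[Conjecture~VIII.6.9]{Mor25}. A recent preprint establishes undecidability
for the related problem of colorability \cite{Col}. Our argument is independent
of it, and we are not aware of an earlier refutation of the conjecture.

\section{Parameterized Networks of Timed Automata}
\label{sec:pnta}

We use the Parameterized Networks of Timed Automata (PNTA) of \cite{SS14}, with
a single template. A \emph{clock constraint} is a Boolean combination of
comparisons $c \sim k$, where $c$ is a clock, $k \in \nat$ and
${\sim} \in \{<,\leq,=,\geq,>\}$.

\begin{definition}[\bf Template with Conjunctive Guards]
A template $U = \langle S, \hat{s}, C, \tau, I\rangle$ has a finite set $S$ of
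locations, an initial location $\hat{s}$, a finite set $C$ of clocks, and a
finite set $\tau$ of transitions. The map $I$ assigns to each location a clock
constraint, its invariant, with $I(\hat{s}) = \top$. A transition
$(s,g,r,G,s')$ consists of a source $s$, a clock constraint $g$, a set
$r \subseteq C$, a \emph{guard} $G \subseteq S$ with $\hat{s} \in G$, and a
target $s'$.
\end{definition}

\begin{definition}[\bf Timed Computation]
A configuration of the network $U^n$, $n \geq 1$, gives each process
$i \in [1,n]$ a location and nonnegative real values for its own copies of the
clocks, satisfying the invariant of the location. Initially all processes are
in $\hat{s}$ and all clocks are $0$. There are two kinds of moves.
\begin{itemize}
\item A \emph{delay} increases all clocks by the same amount, provided the
invariants hold throughout.
\item In a \emph{step}, one process takes a transition $(s,g,r,G,s')$. It must
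be in $s$, its clocks must satisfy $g$, and every other process must be in a
location of $G$. The process resets its clocks in $r$ and moves to $s'$.
\end{itemize}
A computation is a sequence of moves from the initial configuration.
\end{definition}
As in \cite{SS14}, several steps may occur at the same instant.

\begin{definition}[\bf Lock Template]
A lock template is a template whose invariants are all $\top$, together with a
set $B \subseteq S \setminus \{\hat{s}\}$ of \emph{busy} locations, such that
the transitions from $S \setminus B$ to $B$ have guard $S \setminus B$ and all
other transitions have guard $S$.
\end{definition}
A process \emph{acquires} the lock when it enters $B$ and \emph{releases} it
when it leaves $B$. The only effect of the guards is that two processes are
never in $B$ together.

\begin{definition}[\bf Capacity]
Let $U$ have a distinguished location $\loc{end}$. Its capacity
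$\capa(U) \in \nat \cup \{\infty\}$ is the supremum of the $n$ such that $U^n$
can reach a configuration with all processes in $\loc{end}$. It is $0$ if there
is no such $n$.
\end{definition}

\begin{lemma}[\bf Deletion Lemma]
\label{lem:del}
Deleting a process and its steps from a computation of $U^{n+1}$ gives a
computation of $U^n$. Hence all processes of $U^n$ can be brought to
$\loc{end}$ iff $n \leq \capa(U)$. Moreover, $\capa(U)$ is the supremum, over
networks of all sizes, of the number of processes that can be in $\loc{end}$
simultaneously.
\end{lemma}
\begin{proof}
Guards and invariants are universal conditions on the processes, so they remain
true after a deletion. The other claims follow by deleting repeatedly. \qed
\end{proof}
This observation also underlies the cutoffs in \cite{EK00,SS14}.

\section{Temporal Properties of PNTA}
\label{sec:logic}

We need two formulae of Indexed-Timed CTL$^\star$, neither of which has time
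bounds:
\[
\phiall = E\future \textstyle\bigwedge_i \loc{end}(i),
\qquad\qquad
\phirec = \textstyle\bigwedge_i A\glob\, E\future\, \loc{goal}(i).
\]

\begin{definition}[\bf Satisfaction]
We write $U^n \models \phiall$ if some reachable configuration has all
processes in $\loc{end}$. We write $U^n \models \phirec$ if, for every process
$i$ and every reachable configuration, some continuation brings $i$ to the
location $\loc{goal}$.
\end{definition}
The semantics of \cite{SS14} observes a computation during its delays, and it
has path quantifiers for finite, infinite and maximal computations. The
templates in our lower bounds for these formulae have no invariants, so every
configuration can be followed by arbitrary delays. On such templates all these
variants agree with the definition above.

\begin{definition}[\bf Cutoff]
A number $c \geq 1$ is a cutoff for $U$ and $\phi$ if
\[
(\forall n \geq 1 \,.\, U^n \models \phi)
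\quad\textit{iff}\quad
(\forall n \in [1,c] \,.\, U^n \models \phi).
\]
\end{definition}
By the Deletion Lemma, the least cutoff for $\phiall$ is $1$ if
$\capa(U) = \infty$, and $\capa(U)+1$ otherwise. It is also a cutoff in the
stronger sense that all networks of at least this size agree on $\phiall$.

\section{Uncomputable Cutoffs for PNTA with Conjunctive Guards}
\label{sec:main}

Turing machines are deterministic, start on a blank one-way infinite tape, and
never move off its left end. We write $\steps(M) \in \nat \cup \{\infty\}$ for
the number of steps that $M$ performs.

\begin{theorem}[\bf Capacity Theorem]
\label{th:cap}
From a Turing machine $M$ one can compute, in polynomial time, a lock template
$U_M$ with two clocks and constants $0$ and $1$ such that
\[
\capa(U_M) = \steps(M).
\]
\end{theorem}

We describe the behaviour of a process by a word, its \emph{script}, and define
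a relation $\prec$ between scripts. Three lemmas then give the theorem. The
\emph{Path Lemma} extracts $n$ steps of $M$ from any $\prec$-path of $n$
scripts. The \emph{Enumeration Lemma} turns $n$ steps of $M$ into $n$ scripts of
which \emph{every} pair is related. The \emph{Packing Lemma} enforces $\prec$
with two clocks and a lock.

\medskip\noindent
\textbf{Scripts.}
Let $\Gamma$ consist of the tape symbols of $M$ and the pairs of a state and a
tape symbol. A \emph{snapshot} of width $m$ is a word of $\Gamma^m$ with exactly
one letter of the second kind. It describes a configuration of $M$ whose tape
is blank beyond cell $m$. Let $\Step$ be the set of pairs $(w,w')$ of snapshots
of equal width such that $M$ goes from $w$ to $w'$ in one step. Let
$\Step_0 \subseteq \Step$ contain the pairs in which $w$ describes the initial
configuration. Read letter by letter, both are languages over
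$\Gamma \times \Gamma$ with finite automata of polynomial size. For $n \geq 1$,
we have $\steps(M) \geq n$ iff there are snapshots $w_0,\dots,w_n$ with
\begin{equation}
\label{eq:tm}
(w_0,w_1) \in \Step_0
\quad\text{and}\quad
(w_{k-1},w_k) \in \Step \ \text{ for all } k \in [1,n].
\end{equation}

An \emph{action} is either one of the \emph{control actions}
\[
\act{wait},\ \act{open},\ \act{call},\ \act{close},\ \act{ret},\
\act{done},\ \act{link},\ \act{quit},
\]
or a \emph{pair}. The pairs are the elements of $\Gamma \times \Gamma$ and
$\act{idle} = (\#,\#)$, where $\# \notin \Gamma$. We call $a$ the \emph{input}
and $b$ the \emph{output} of the pair $(a,b)$.

\begin{definition}[\bf Script]
For $L \subseteq (\Gamma\times\Gamma)^+$, let
\[
\Body(L) = \act{wait}^*\ \act{open}\ \act{call}^*\ \act{close}\
\act{idle}^+\,(L\ \act{idle}^+)^+\ \act{ret}\ \act{done}^*.
\]
A script is a word of the regular language
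\[
\Body(\Step_0)\ \big(\act{link}\ \Body(\Step)\big)^*\ \act{quit}.
\]
\end{definition}
The letters $\act{link}$ and $\act{quit}$ divide a script uniquely into
\emph{bodies}. Its maximal factors over $\Gamma\times\Gamma$ are its
\emph{blocks}. Each block belongs to $\Step$ and has $\act{idle}$ on both sides.
The positions $0,\dots,|u|-1$ of a script $u$ are called \emph{frames}, and
$u[f]$ is the action that $u$ \emph{plays} in frame $f$.

\begin{definition}[\bf Compatibility]
\label{def:prec}
A script $v$ is \emph{linked to} a script $u$ in frame $f$ if $v$ plays
$\act{link}$ in some frame $g \leq f$, and $u[g] = \act{call}$ for the last such
$g$. We write $u \prec v$ if:
\begin{description}
\item[(C1)] $|u| < |v|$;
\item[(C2)] whenever $u[f] \in \{\act{open},\act{ret}\}$ we have
$v[f] = \act{done}$, and whenever $u[f] = \act{close}$ we have
$v[f] = \act{wait}$;
\item[(C3)] whenever $u[f]$ and $v[f]$ are pairs and $v$ is linked to $u$ in
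frame $f$, the output of $u[f]$ equals the input of $v[f]$.
\end{description}
\end{definition}
Informally, each body of $u$ is a procedure call to $v$. It makes $v$ link to
$u$, and it cannot return until $v$ has completed a body of its own.

\begin{lemma}[\bf Path Lemma]
\label{lem:path}
If $n \geq 1$ and $u_1 \prec u_2 \prec \dots \prec u_n$ are scripts, then
$\steps(M) \geq n$.
\end{lemma}
\begin{proof}
We select a body $\beta_k$ of each $u_k$, and write $o_k < c_k < r_k$ for the
frames of its actions $\act{open}$, $\act{close}$ and $\act{ret}$. Let $\beta_1$
be the first body of $u_1$.

Suppose that $\beta_k$ has been selected and $k<n$. By (C2), $u_{k+1}$ plays
$\act{done}$ in frame $o_k$, $\act{wait}$ in frame $c_k$, and $\act{done}$ in
frame $r_k$. Let $\beta_{k+1}$ be the body of $u_{k+1}$ that contains frame
$c_k$. This frame lies in the initial $\act{wait}^*$ part of $\beta_{k+1}$.
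Since $u_{k+1}[o_k] = \act{done}$, the body $\beta_{k+1}$ is immediately
preceded by a $\act{link}$ in a frame strictly between $o_k$ and $c_k$. There
$u_k$ plays $\act{call}$. Hence $u_{k+1}$ is linked to $u_k$ throughout
$\beta_{k+1}$. A body has no $\act{done}$ before its $\act{ret}$, and
$u_{k+1}[r_k] = \act{done}$, so
\[
c_k < c_{k+1} < r_{k+1} < r_k .
\]

Consequently, in every frame strictly between $c_n$ and $r_n$, each $u_k$ plays
a pair of its body $\beta_k$. By (C3), the output of $u_k$ in such a frame is
the input of $u_{k+1}$.

The body $\beta_n$ has a block $(w_{n-1},w_n)$. Let $J$ consist of the frames
of this block and the two adjacent frames. On $J$, the inputs of $u_n$ spell
$\#w_{n-1}\#$. Suppose that the inputs of $u_{k+1}$ spell $\#w_k\#$ on $J$, with
$w_k \in \Gamma^+$ and $k \geq 1$. Then the outputs of $u_k$ spell the same
word. The only pair containing $\#$ is $\act{idle}$. So on $J$ the script $u_k$
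plays $\act{idle}$, one whole block $(w_{k-1},w_k)$, and $\act{idle}$, and its
inputs spell $\#w_{k-1}\#$. By downward induction we obtain $w_0,\dots,w_n$.
The block $(w_0,w_1)$ lies in the first body of $u_1$, so it belongs to
$\Step_0$. Thus (\ref{eq:tm}) holds. \qed
\end{proof}

For the converse we record some more structure, which the timed construction
will use. Consider scripts $u_1,\dots,u_n$ played by processes $1,\dots,n$. In a
given frame, process $j$ is \emph{attached to} $i \geq 1$ if $u_j$ is linked to
$u_i$. It is \emph{attached to} $0$ if it has not yet played $\act{link}$. A
\emph{chain} is a possibly empty list $p_1 < \dots < p_d$ of processes in which
each $p_k$ is attached to $p_{k-1}$, where $p_0 = 0$.

\begin{lemma}[\bf Enumeration Lemma]
\label{lem:enum}
If $1 \leq n \leq \steps(M)$, there are scripts $u_1,\dots,u_n$ such that
$u_i \prec u_j$ for all $i<j$, and such that in every frame:
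\begin{description}
\item[(E1)] at most one process plays $\act{call}$ and at most one plays
$\act{link}$, and if $j$ plays $\act{link}$ then some $i<j$ plays $\act{call}$;
\item[(E2)] the processes that play pairs form a chain $p_1 < \dots < p_d$, and
for $1 \leq k<d$ the output of $p_k$ equals the input of $p_{k+1}$.
\end{description}
\end{lemma}
\begin{proof}
Fix snapshots $w_0,\dots,w_n$ as in (\ref{eq:tm}), of common width $m$. Let
$T_k$ be the word of $m+2$ pairs made of $\act{idle}$, the block
$(w_{k-1},w_k)$, and $\act{idle}$.

We generate all scripts together, frame by frame. A process is \emph{waiting}
at the start and after $\act{link}$, \emph{active} after $\act{close}$, and
\emph{finished} after $\act{ret}$. When no action is prescribed for it, it plays
$\act{wait}$, $\act{idle}$ or $\act{done}$, respectively. The procedure
$\Run(i,\sigma)$, for a list $\sigma = (p_1,\dots,p_d)$, does nothing if
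$i = n+1$. Otherwise, let $p_{d+1} = i$ and $\sigma' = (p_1,\dots,p_{d+1})$, and
proceed as follows.
\begin{enumerate}
\item Execute $\Run(i+1,\sigma)$.
\item Generate a frame in which $i$ plays $\act{open}$.
\item For each $j = i+1,\dots,n$, generate a frame in which $i$ plays
$\act{call}$ and $j$ plays $\act{link}$.
\item Generate a frame in which $i$ plays $\act{close}$.
\item Generate $m+2$ frames in which each $p_k$, $k \in [1,d+1]$, plays $T_k$.
\item Execute $\Run(i+1,\sigma')$.
\item Generate a frame in which $i$ plays $\act{ret}$.
\end{enumerate}
We execute $\Run(1,())$ and append $n$ more frames. In the $k$-th of these,
process $k$ plays $\act{quit}$ and its script ends.

The procedure satisfies the following specification.
\begin{itemize}
\item \emph{On entry,} $\sigma$ is a chain of processes smaller than $i$. They
are active, and all other processes are waiting. The processes $i,\dots,n$ are
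attached to $p_d$.
\item \emph{On exit,} the processes $i,\dots,n$ are finished. The status and
the attachment of the other processes have not changed during the call.
\end{itemize}
We check this by downward induction on $i$, the case $i=n+1$ being trivial.
The entry condition of $\Run(i,\sigma)$ implies that of the call in line~1.
After that call, all $j>i$ are finished, and $i$ is still waiting and attached
to $p_d$. After line~4, all $j>i$ are waiting and attached to $i$, and $i$ is
active. This gives the entry condition for line~6. That call leaves all $j>i$
finished, and line~7 finishes $i$. The entry condition also holds for
$\Run(1,())$, and therefore for every call.

Each process thus goes through a sequence of bodies separated by $\act{link}$,
and line~5 puts at least one block in each body. During its first body a
process is attached to $0$. It can then occur in a chain only as $p_1$, so all
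its blocks are $(w_0,w_1) \in \Step_0$. Hence each $u_i$ is a script.

Property (E1) holds because $\act{call}$ and $\act{link}$ occur only in line~3.
In lines~2, 3, 4 and~7, the processes that play pairs are those of $\sigma$, and
they all play $\act{idle}$. In line~5 they are those of $\sigma'$, and the
outputs of $T_k$ are the inputs of $T_{k+1}$. Nobody plays a pair in the last
$n$ frames. This proves (E2).

Now let $i<j$. Condition (C1) follows from the order of the $\act{quit}$
actions. Condition (C2) holds because $j$ is finished in lines~2 and~7 of every
call $\Run(i,\sigma)$, and waiting in line~4. For (C3), suppose that $i$ and $j$
play pairs and $j$ is attached to $i$. Attachment is unique by (E1), so $i$ is
the predecessor of $j$ in the chain of (E2), and the letters agree. \qed
\end{proof}

Line~5 is executed once for each nonempty subset of the processes. For $n=2$
the scripts are shown below, where a column containing some $T_k$ stands for
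$m+2$ frames. The chains $(2)$, $(1)$ and $(1,2)$ simulate $M$ in this order.
\begin{center}
\scriptsize
$\begin{array}{l|ccccccccccccccc}
u_1 & \act{wait} & \act{wait} & \act{wait} & \act{wait} & \act{open} &
\act{call} & \act{close} & T_1 & \act{idle} & \act{idle} & T_1 & \act{idle} &
\act{ret} & \act{quit} & \\
u_2 & \act{open} & \act{close} & T_1 & \act{ret} & \act{done} &
\act{link} & \act{wait} & \act{wait} & \act{open} & \act{close} & T_2 &
\act{ret} & \act{done} & \act{done} & \act{quit}
\end{array}$
\end{center}

\medskip\noindent
\textbf{The Template.}
Let $h = |\Gamma|+6$ and $K = 4h+4$. The template $U_M$ has clocks $X$ and $Y$.
A process guesses a script, one action at a time, and spends $K$ time units on
each frame.

\emph{Ticks.} A process leaves $\hat{s}$ by a transition with constraint
$0<X<1$ that resets $X$. The time $x \in (0,1)$ of this transition is its
\emph{phase}. Its frame $f$ lasts from time $Kf+x$ to time $K(f+1)+x$. In each
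of the $K$ units of a frame, it takes the following two transitions in order:
\begin{itemize}
\item a \emph{$Y$-tick}, with constraint $0<X<1 \wedge Y=1$, which resets $Y$;
\item an \emph{$X$-tick}, with constraint $X=1$, which resets $X$.
\end{itemize}
The action of a frame is chosen by the transition that starts the frame,
following a finite automaton for the scripts. The last $X$-tick of the frame
with action $\act{quit}$ leads to $\loc{end}$, which has no outgoing transition.

There is one exception. In the first unit of frame $0$, and in the first unit
of every frame with action $\act{link}$, the conjunct $Y=1$ is omitted. The
ticks of frame $f$ therefore occur at the times $Kf+t+y$ and $Kf+t+x$, for
$t \in \{1,\dots,K\}$ and some $y \in (x-1,x)$. We call $y$ the \emph{pointer}
of the process in that frame. It is chosen freely in frame $0$ and in the
$\act{link}$ frames, and is otherwise inherited from the previous frame. All
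phases and pointers lie in $(-1,1)$.

\emph{Windows.} For $k \in [1,h]$, \emph{window $k$ of frame $f$} is the open
time interval $(s-2,s+2)$ with centre $s = Kf+4k$. Windows are the same for all
processes, and they are pairwise disjoint. We name the windows $6,\dots,h$ of a
frame by the symbols $e \in \Gamma \cup \{\#\}$. For $z \in \{x,y\}$, a process
may hold the lock during the following subintervals of a window with centre $s$:
\begin{align*}
\before(z) &= [s+z-1,\ s+z), \\
\after(z) &= [s+z,\ s+z+1), \\
\blip(z) &= [s+z,\ s+z+\varepsilon).
\end{align*}
The first two begin and end at ticks. A blip begins at a tick. It ends with one
additional transition, placed before the next tick, with constraint
$0<X<1 \wedge 0<Y<1$ and no reset. Its length $\varepsilon$ is thus any positive
number smaller than the distance to the next tick. All these intervals lie
within frame $f$ of the process, after its first unit and before its last one.
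Table~\ref{tab:windows} lists the intervals that are held, according to the
action of the frame. At all other times the process does not hold the lock.

\begin{table}[t]
\caption{When a process with phase $x$ and pointer $y$ holds the lock.}
\label{tab:windows}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|@{\quad}l@{\quad}|@{\quad}l}
Window & Particular actions & All other actions \\ \hline
1 & $\act{quit}$: $\before(x)$ & $\blip(x)$ \\
2 & $\act{open},\act{ret}$: $\after(x)$;\quad $\act{done}$: none & $\blip(x)$ \\
3 & $\act{close}$: $\after(x)$;\quad $\act{wait}$: none & $\blip(x)$ \\
4 & $\act{call}$: $\after(x)$;\quad $\act{link}$: $\before(y)$ & none \\
5 & $\act{call}$: $\before(x)$;\quad $\act{link}$: $\after(y)$ & none \\
$e$ & $(a,b)$: $\blip(y)$ if $e \neq a$, and $\blip(x)$ if $e=b$ & none
\end{tabular}
\end{table}

\emph{Locations.} A location other than $\hat{s}$ and $\loc{end}$ records the
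state of the script automaton, the current action, the number of the current
unit within the frame, and which transition of the unit comes next. These data
determine whether the lock is held, which defines the set $B$. We obtain a lock
template that is computable in polynomial time.

A \emph{complete run} is a computation of a single process that ends in
$\loc{end}$. Its \emph{busy set} is the union of the half-open intervals during
which it holds the lock. A process that misses a transition never reaches
$\loc{end}$. Complete runs therefore follow the above pattern exactly, although
there are no invariants. A complete run is specified by its script, its phase,
its pointers and the lengths of its blips, and it takes at most one step at any
instant.

\begin{lemma}[\bf Packing Lemma]
\label{lem:pack}
For $n \geq 1$, the template $U_M$ has $n$ complete runs with pairwise disjoint
busy sets iff $n \leq \steps(M)$.
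\end{lemma}
\begin{proof}
For $z,z' \in (-1,1)$ we have $z'-1 < z+1$. Hence, within one window,
\begin{equation}
\label{eq:meet}
\after(z) \cap \before(z') \neq \emptyset \quad\text{iff}\quad z<z'.
\end{equation}

($\Rightarrow$) Take $n$ complete runs with disjoint busy sets. No script
begins with $\act{quit}$, so each run holds $\blip(x)$ in window~1 of frame~0.
The phases are therefore distinct. Number the runs so that
$x_1 < \dots < x_n$, and let $u_i$ be the script of run $i$. Fix $i<j$, and note
that $0 < x_j - x_i < 1$. We show that $u_i \prec u_j$. Below, $s$ is the centre
of the window under discussion.

(C1) Suppose that $|u_i| \geq |u_j|$, and consider window~1 of the last frame of
$u_j$. Run $j$ holds $\before(x_j)$. Run $i$ holds $\blip(x_i)$ or
$\before(x_i)$. Both meet $\before(x_j)$, which has $s+x_i$ in its interior.
This is a contradiction.

(C2) Let $u_i[f] \in \{\act{open},\act{ret}\}$. By (C1), $u_j[f]$ is defined. In
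window~2, run $i$ holds $\after(x_i)$, which contains $s+x_j$. Unless
$u_j[f] = \act{done}$, run $j$ holds $\after(x_j)$ or $\blip(x_j)$, and both
contain $s+x_j$. So $u_j[f] = \act{done}$. The same argument in window~3 shows
that $u_i[f] = \act{close}$ implies $u_j[f] = \act{wait}$.

(C3) Let $u_j$ be linked to $u_i$ in frame $f$, through the $\act{link}$ in
frame $g$. Let $y$ be the pointer that run $j$ chooses in frame $g$. By
(\ref{eq:meet}), disjointness in window~4 of frame $g$ gives $y \leq x_i$, and
disjointness in window~5 gives $x_i \leq y$. So $y = x_i$, and this is still the
pointer of run $j$ in frame $f$. Suppose that $u_i[f] = (a,b)$ and
$u_j[f] = (a',b')$ with $b \neq a'$. In window $b$ of frame $f$, run $i$ holds
$\blip(x_i)$ and run $j$ holds $\blip(y)$. Both contain $s+x_i$, which is a
contradiction.

The Path Lemma now gives $n \leq \steps(M)$.

\smallskip
($\Leftarrow$) Take the scripts $u_1,\dots,u_n$ of the Enumeration Lemma, and
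put $x_i = i/(n+1)$ for $i \in [0,n]$. Run $j$ has script $u_j$ and phase $x_j$.
While process $j$ is attached to $i$, its pointer is $x_i$. This is a legal
choice, since attachment changes only in $\act{link}$ frames, and $0 \leq i<j$
by (E1). All blips have length $\varepsilon = 1/(2n+2)$. This is legal too,
since consecutive ticks of a run are at least $1/(n+1)$ apart. Blips at
different values among $x_0,\dots,x_n$ are disjoint. We check the remaining
possible overlaps, one window at a time.

\emph{Window 1.} Suppose that run $i$ holds $\before(x_i)$, so that it plays
$\act{quit}$. By (C1), the runs $j<i$ have ended, and the runs $j>i$ hold
$\blip(x_j)$. These blips begin after $s+x_i$.

\emph{Windows 2 and 3.} Suppose that run $i$ holds $\after(x_i)$. By (C2), the
runs $j>i$ hold nothing. In particular, at most one run holds an interval of
this kind. A run $j<i$ thus holds at most $\blip(x_j)$, which ends before
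$s+x_i$.

\emph{Windows 4 and 5.} By (E1), the lock is held by at most one run $i$
playing $\act{call}$ and at most one run $j$ playing $\act{link}$. If both are
present, the pointer of $j$ is $x_i$, and their intervals are disjoint by
(\ref{eq:meet}).

\emph{Window $e$.} Only the runs of the chain $p_1<\dots<p_d$ in (E2) hold the
lock. Run $p_k$ has phase $x_{p_k}$ and pointer $x_{p_{k-1}}$. So an overlap
could only occur between $p_k$ and $p_{k+1}$, at the value $x_{p_k}$. The former
blips there only if $e$ is its output. The latter blips there only if $e$
differs from its input. By (E2), these cannot both happen. \qed
\end{proof}

\begin{proof}[of the Capacity Theorem]
Suppose that all processes of $U_M^n$ reach $\loc{end}$. By the Deletion Lemma,
each performs a complete run. If two of the half-open busy intervals of
different processes met, they would share an interval of positive length. Both
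processes would then be in $B$ during some delay, which the guards exclude.
Hence the busy sets are pairwise disjoint.

Conversely, take $n$ complete runs with disjoint busy sets, and merge their
steps in order of time. At each instant, each run takes at most one step, and at
most one run acquires the lock. Put that acquisition last among the steps of the
instant. By disjointness, no other process is in $B$ at that point. We obtain a
computation of $U_M^n$ that brings all processes to $\loc{end}$.

The theorem now follows from the Packing Lemma. \qed
\end{proof}

We turn to the consequences for parameterized model checking.

\begin{theorem}[\bf Undecidability Theorem]
\label{th:undec}
Consider templates with two clocks, constants $0$ and $1$, and no invariants.
\begin{enumerate}
\item For lock templates $U$, it is $\Pi^0_1$-complete to decide whether
$U^n \models \phiall$ for all $n$. The same holds with ``for all sufficiently
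large $n$''.
\item For lock templates $U$, it is $\Sigma^0_1$-complete to decide whether
there is an $\ell$ such that no network $U^n$ ever has more than $\ell$
processes in $\loc{end}$.
\item No computable function maps each lock template to a cutoff for $\phiall$.
\item For templates $U$ with conjunctive guards, it is $\Pi^0_1$-complete to
decide whether $U^n \models \phirec$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
For fixed $n$, both formulae can be decided on the region graph of $U^n$
\cite{ACD93}. By the Deletion Lemma, both questions in (1) ask whether
$\capa(U) = \infty$, and (2) asks for the opposite. This gives all the upper
bounds. Hardness in (1) and (2) follows from the Capacity Theorem. A computable
cutoff would decide (1), which proves (3).

For hardness in (4), let $R$ be the set of locations of $U_M$ other than
$\hat{s}$. We build a template $V$ by adding the non-busy locations
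$\loc{ready}$, $\loc{abort}$ and $\loc{goal}$. They are added to all existing
guards. We then make the following changes.
\begin{description}
\item[(a)] From $\hat{s}$ and from $\loc{abort}$, a process may go to
$\loc{ready}$ and reset $X$, provided no other process is in $R$.
\item[(b)] The transitions that left $\hat{s}$ in $U_M$ now leave $\loc{ready}$.
They require that no other process is in $\loc{abort}$.
\item[(c)] From $R \cup \{\loc{ready}\}$, a process may always go to
$\loc{abort}$.
\item[(d)] From $\loc{end}$, a process may go to $\loc{goal}$, with guard
$\{\hat{s},\loc{end},\loc{goal}\}$.
\end{description}
All guards contain $\hat{s}$. Note also that a process in $R$ resets $Y$ before
it first tests it. We claim that $V^n \models \phirec$ iff $n \leq \steps(M)$.

Let $n \leq \steps(M)$, and take a reachable configuration in which process $i$
is not in $\loc{goal}$. Using (c) and then (a), move all processes that are not
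in $\loc{goal}$ to $\loc{ready}$, with $X=0$. There are at most $n$ of them, so
by the Capacity Theorem they can all reach $\loc{end}$. Then $i$ can take (d).

Conversely, let $V^n \models \phirec$. Move all $n$ processes to $\loc{ready}$,
and continue the computation up to the first step of type (d). No process can
return to $\hat{s}$, so just before this step all processes are in $\loc{end}$.
Consider the last step of type (a), taken at time $t_0$. Just after it, no
process is in $R$. From then on no process is in $\loc{abort}$, because it could
only leave by (a). So all processes are in $\loc{ready}$, and each of them last
reset $X$ at time $t_0$ or earlier. Each then takes (b) at a time in
$[t_0,t_0+1)$, and follows transitions of $U_M$ to $\loc{end}$. Placing the
origin of time slightly before $t_0$ puts all these starting times in $(0,1)$.
We obtain a computation of $U_M^n$ in which all processes reach $\loc{end}$.
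Hence $n \leq \steps(M)$. \qed
\end{proof}

For each given $\ell$, the bound in (2) can be checked on $\ell+1$ processes. It
is only the existence of a bound that is undecidable. Part (4) shows that the
TCTL case of the Decidability Theorem in \cite{SS14} cannot be read as covering
nested path quantifiers. The Cutoff Theorem of that paper concerns other
formulae, and is not contradicted.

The first two lemmas do not involve time, and they have a consequence of their
own. A graph is \emph{automatic} if its vertices form a regular language and its
edges are recognized by a finite automaton that reads two words synchronously,
with the shorter one padded.

\begin{theorem}[\bf Clique Theorem]
\label{th:clique}
It is $\Sigma^0_1$-complete to decide whether the cliques of an undirected
automatic graph have bounded size. The same holds for the transitive tournaments
contained in a directed automatic graph.
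\end{theorem}
\begin{proof}
A synchronous automaton can check (C1)--(C3), using one bit to remember whether
$v$ is currently linked to $u$. So the scripts form a directed automatic graph
under $\prec$, and an undirected one under its symmetric closure. By (C1),
there are no loops, and sorting a clique by length gives a $\prec$-path. By the
Path Lemma, cliques and transitive tournaments have at most $\steps(M)$
vertices. By the Enumeration Lemma, they exist for every finite size
$n \leq \steps(M)$. Their size is therefore bounded iff $M$ halts.

For membership in $\Sigma^0_1$, the existence of a clique or transitive
tournament of a given size is a first-order property. Such properties are
decidable on automatic graphs \cite{Rub08}. \qed
\end{proof}

The Capacity Theorem needs strict clock constraints, and with them the density
of time. The next statement only combines two known results. We include it to
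show where the boundary lies.

\begin{proposition}[\bf Closed Constraints]
\label{prop:closed}
The capacity is computable for templates with conjunctive guards in which all
clock constraints, including the invariants, are conjunctions of comparisons
$c \leq k$ and $c \geq k$. In particular, it is computable for untimed
templates.
\end{proposition}
\begin{proof}
Rounding all times in a computation down to integers preserves such comparisons
\cite{HMP92}. Invariants are convex, so they need only be checked at the ends of
delays. We may thus assume that all delays have length $1$. Identifying the
clock values above the largest constant leaves a finite set $P$ of local states
that satisfy their invariants.

We use the following result \cite[Theorem~22]{GMT25}. Let a finite vertex set
with a source and a target be given, with finitely many matrices of edge
capacities in $\nat \cup \{\infty\}$. No edge enters the source or leaves the
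target. Each word of matrices defines a layered flow network, from the source in
the first layer to the target in the last. Then the supremum of the maximal
flows, over all words, is computable.

Take $P$ with a new source and target. One matrix has capacity $\infty$ from the
source to the initial local state. Another has capacity $\infty$ from each local
state with location $\loc{end}$ to the target. A third has capacity $\infty$ on
every legal unit delay. Finally, for each local step $p \to p'$ with $p \neq p'$
and guard $G$, one matrix has capacity $1$ on $(p,p')$, and capacity $\infty$ on
$(q,q)$ for each $q$ with location in $G$. All other capacities are $0$.

A computation that brings $n$ processes to $\loc{end}$ gives a flow of value
$n$. Conversely, an integral flow of value $n$ splits into $n$ paths, which form
such a computation. A layer whose edge of capacity $1$ is unused changes
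nothing. By integrality of maximal flows, the supremum is the capacity of the
template. \qed
\end{proof}

\section{Case Study: One Variable Storing Process Identifiers}
\label{sec:pid}

In Fischer's protocol \cite{Lam87}, a process writes its PID to a shared
variable and later checks whether it is still there. Spalazzi and Spegni
\cite{SS14} isolate this use of a variable: it is shared by all, it stores only
PIDs, every write overwrites it, and a process compares it only with its own
PID. We show what such a variable can do when it is modeled exactly.

A \emph{PID template} is a template in which every guard is $S$, and in which a
transition may carry one of the operations $v := \PID$, $v = \PID$ or
$v \neq \PID$. The variable $v$ is shared and initially holds no process's PID.
For process $i$, the first operation sets $v$ to $i$. The other two are tests,
which must succeed for the transition to be taken. No transition both tests and
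writes $v$.

\medskip\noindent
\textbf{Termination of All Processes.}
The Capacity Theorem does not depend on the lock being a primitive.

\begin{theorem}[\bf PID Capacity Theorem]
From a Turing machine $M$ one can compute a PID template $P_M$ with two clocks,
no invariants and no test $v \neq \PID$, such that $P_M^n \models \phiall$ iff
$n \leq \steps(M)$.
\end{theorem}
\begin{proof}
Remove the guards from $U_M$. Put $v := \PID$ on the transitions that acquire
the lock, and $v = \PID$ on those that release it.

Suppose that all processes reach $\loc{end}$, and that busy intervals $[a,b)$ of
process $i$ and $[a',b')$ of process $j \neq i$ meet. We may assume that the
write of $i$ at time $a$ precedes the write of $j$ at time $a'$ in the
computation. Since $a'<b$, the write of $j$ precedes the test of $i$ at time
$b$. Process $i$ does not write in between, so its test fails, which is a
contradiction. Hence the busy sets are disjoint.

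Conversely, merge complete runs with disjoint busy sets as in the proof of the
Capacity Theorem. No write occurs between an acquisition and the corresponding
release, so all tests succeed. The Packing Lemma concludes the proof. \qed
\end{proof}

\noindent
\textbf{Mutual Exclusion.}
With both tests and with invariants, even the standard safety property is out of
reach. This proof is more conventional. It uses invariants to test counters for
zero, as was done for timed-arc Petri nets \cite{JJM09}. It selects a process as
the last writer of $v$, as Fischer's protocol does; see \cite{AANKS26} for a
similar use of identifiers in untimed systems.

\begin{theorem}[\bf PID Safety Theorem]
\label{th:pidsafe}
For PID templates $P$ with one clock and with invariants, it is undecidable
whether no network $P^n$ ever has two processes in a given location $\loc{cs}$.
This holds even if all clock constraints are $c=1$ or $c \leq 1$, and every
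finite computation has a time-divergent extension.
\end{theorem}
\begin{proof}
We simulate a deterministic two-counter machine started with zero counters.
Every transition has constraint $c=1$ and resets $c$. All locations have the
invariant $c \leq 1$, except $\hat{s}$ and two sinks $\loc{stop}$ and
$\loc{cs}$. A process therefore either stays in $\hat{s}$ forever, or takes
exactly one step at each time $1,2,\dots$ until it enters a sink. A process with
nothing to do takes a transition without an operation. Every test comes with a
transition for the opposite outcome, so time can always diverge.

At time $1$, each process that leaves $\hat{s}$ writes its PID. At time $2$ they
all test $v$. The last writer becomes the \emph{leader}, and the others become
\emph{tokens} of class $0$. The numbers of tokens in classes $1$ and $2$ will
represent the counters. From time $3$ on, the steps are grouped into
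\emph{sessions} of five. The \emph{types} of the sessions cycle through
\[
(0,1),\ (0,2),\ (1,0),\ (2,0),\ (0,\loc{cs}).
\]
Each process tracks the position in this cycle in its location. A session of
type $(a,b)$ goes as follows.
\begin{enumerate}
\item The leader writes.
\item Every token of class $a$ writes.
\item The leader and the tokens of class $a$ test $v$. A token that finds its
own PID is the \emph{candidate}.
\item The leader writes if it orders a transfer, and otherwise does nothing.
\item The candidate tests $v$. If $v \neq \PID$, it joins class $b$, or enters
$\loc{cs}$ if $b = \loc{cs}$. Otherwise it stays in class $a$.
\end{enumerate}
No instant has both writes and tests. In step~3, the leader finds its own PID
iff class $a$ is empty. If the class is not empty, there is exactly one
candidate, and it moves iff the leader orders a transfer.

The leader stores the current instruction. To increment counter $k$, it waits
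for a session of type $(0,k)$ and orders a transfer. To test and decrement
counter $k$, it waits for type $(k,0)$. It takes the zero branch if class $k$ is
empty, and otherwise orders a transfer and takes the other branch. To halt, it
waits for type $(0,\loc{cs})$, orders a transfer, and enters $\loc{cs}$ itself
in step~4. Whenever it needs a token of class $0$ and finds that class empty, it
enters $\loc{stop}$ instead. It orders no other transfers.

The simulation is exact as long as the leader has not entered a sink. After
that, nobody writes in step~4, so there are no further transfers. If the machine
does not halt, no process enters $\loc{cs}$. If it halts, and the sum of its
counters never exceeds $m$, then two processes enter $\loc{cs}$ when $m+2$
processes take part. \qed
\end{proof}

By the Deletion Lemma, mutual exclusion has cutoff $2$ for templates with
conjunctive guards. Hence no effective translation from PID templates to
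templates with conjunctive guards preserves both mutual exclusion and its
failure. Abstractions such as the one proposed in \cite{SS14} cannot be made
exact in general.

\section{Conclusions}

We have shown that the number of copies of a two-clock Timed Automaton that can
all terminate while sharing one lock can be the running time of an arbitrary
Turing machine. For conjunctive guards, the effect of dense time thus depends on
the order of the quantifiers. It leaves the cutoff of
$\bigwedge_i E\future\,\loc{end}(i)$ unchanged, and it makes the cutoff of
$E\future\bigwedge_i\loc{end}(i)$ uncomputable. The key step, which turns a path
into a clique by enumerating subsets, also settles the bounded clique problem
for automatic graphs.

Two cases are not settled here. The first is the capacity of templates with
conjunctive guards and one clock. There the phases order the processes but there
are no pointers, and the question resembles the lossy tiling problem of
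\cite{BCP16}. The second is the capacity of templates whose clock constraints
are all strict, since our construction uses equalities as well.

\begin{thebibliography}{99}

\bibitem{AANKS26}
P.~A. Abdulla, M.~F. Atig, A.~R. Nair, K.~Narayan Kumar, and P.~Saivasan.
Parameterized reachability for register machines with data.
arXiv:2610.08009, 2026.

\bibitem{ADM04}
P.~A. Abdulla, J.~Deneux, and P.~Mahata.
Multi-clock timed networks. In \emph{LICS}, pages 345--354, 2004.

\bibitem{AJ03}
P.~A. Abdulla and B.~Jonsson.
Model checking of systems with many identical timed processes.
\emph{Theoretical Computer Science}, 290(1):241--264, 2003.

\bibitem{ACD93}
R.~Alur, C.~Courcoubetis, and D.~Dill.
Model-checking in dense real-time.
\emph{Information and Computation}, 104(1):2--34, 1993.

\bibitem{AKRSV14}
B.~Aminof, T.~Kotek, S.~Rubin, F.~Spegni, and H.~Veith.
Parameterized model checking of rendezvous systems.
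In \emph{CONCUR}, pages 109--124, 2014.

\bibitem{ARSZ23}
B.~Aminof, S.~Rubin, F.~Spegni, and F.~Zuleger.
Parameterized model-checking of discrete-timed networks and symmetric-broadcast
systems. arXiv:2310.02466, 2023.

\bibitem{AJKS25}
\'E.~Andr\'e, S.~Jacobs, S.~L. Karra, and O.~Sankur.
Parameterized verification of timed networks with clock invariants.
In \emph{FSTTCS}, 2025. arXiv:2408.05190.

\bibitem{AJL26}
\'E.~Andr\'e, S.~Jacobs, and E.~Lefaucheux.
Parametric disjunctive timed networks. In \emph{CSL}, 2026. arXiv:2512.04991.

\bibitem{AJK16}
S.~Au{\ss}erlechner, S.~Jacobs, and A.~Khalimov.
Tight cutoffs for guarded protocols with fairness.
In \emph{VMCAI}, 2016. arXiv:1505.03273.

\bibitem{BFM23}
P.~Barcel\'o, D.~Figueira, and R.~Morvan.
Separating automatic relations. In \emph{MFCS}, 2023.
Numbering as in the full version, arXiv:2305.08727.

\bibitem{BCP16}
A.~Blumensath, T.~Colcombet, and P.~Parys.
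On a fragment of AMSO and tiling systems. In \emph{STACS}, 2016.

\bibitem{CFO20}
T.~Colcombet, N.~Fijalkow, and P.~Ohlmann.
Controlling a random population. In \emph{FoSSaCS}, 2020. arXiv:1911.01195.

\bibitem{EK00}
E.~A. Emerson and V.~Kahlon.
Reducing model checking of the many to the few. In \emph{CADE}, 2000.

\bibitem{GMT25}
H.~Gimbert, C.~Mascle, and P.~Totzke.
Optimal sequential flows. arXiv:2511.13806, 2025.

\bibitem{HMP92}
T.~A. Henzinger, Z.~Manna, and A.~Pnueli.
What good are digital clocks? In \emph{ICALP}, 1992.

\bibitem{HS20}
F.~Horn and A.~Sangnier.
Deciding the existence of cut-off in parameterized rendez-vous networks.
In \emph{CONCUR}, 2020.

\bibitem{JS18}
S.~Jacobs and M.~Sakr.
Analyzing guarded protocols: better cutoffs, more systems, more expressivity.
In \emph{VMCAI}, 2018. arXiv:1707.01369.

\bibitem{JJM09}
L.~Jacobsen, M.~Jacobsen, and M.~H. M{\o}ller.
Undecidability of coverability and boundedness for timed-arc Petri nets with
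invariants. In \emph{MEMICS}, 2009.

\bibitem{KL10}
D.~Kuske and M.~Lohrey.
Some natural decision problems in automatic graphs.
\emph{Journal of Symbolic Logic}, 75(2), 2010.

\bibitem{Lam87}
L.~Lamport.
A fast mutual exclusion algorithm.
\emph{ACM Transactions on Computer Systems}, 5(1):1--11, 1987.

\bibitem{Mor25}
R.~Morvan.
\emph{Homomorphism Problems in Graph Databases and Automatic Structures}.
PhD thesis, 2025. arXiv:2510.07422.

\bibitem{Rub08}
S.~Rubin.
Automata presenting structures: a survey of the finite string case.
\emph{Bulletin of Symbolic Logic}, 14(2), 2008.

\bibitem{SS14}
L.~Spalazzi and F.~Spegni.
Parameterized model-checking of timed systems with conjunctive guards.
In \emph{VSTTE}, 2014. Extended version: arXiv:1407.7305.

\bibitem{SS20}
L.~Spalazzi and F.~Spegni.
Parameterized model checking of networks of timed automata with Boolean guards.
\emph{Theoretical Computer Science}, 813, 2020.

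\bibitem{Col}
\emph{Undecidability of colorability for automatic graphs and its consequences
for separability problems}. Preprint, arXiv:2612.50703.

\end{thebibliography}

\end{document}
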